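\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\CGS}{\texttt{vCGS}}
\newcommand{\M}{\mathtt{M}}
\newcommand{\naww}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\obs}{\mathit{obs}}
\newcommand{\pub}{\mathit{pub}}
\newcommand{\priv}{\mathit{priv}}
\newcommand{\loc}{\mathit{loc}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\word}{\mathit{word}}
\newcommand{\hit}{\mathit{hit}}
\newcommand{\near}{\mathit{near}}
\newcommand{\res}{\mathit{res}}
\newcommand{\dir}{\mathit{dir}}
\newcommand{\seed}{\mathit{seed}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\done}{\mathit{done}}

\title{Model Checking Coalition Abilities under Regular Private-Message Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Coalition Abilities under Private-Message Policies}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
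Belardinelli, Boureanu, Dima and Malvone introduced $A$-cast systems, in which the members of a coalition $A$ start with arbitrary private information and share data privately, while agents outside $A$ can address them only by broadcast. We ask what the outsiders may be allowed to tell the members in private. We describe the permitted private messages by a regular language, called a \emph{policy}, and classify all policies for formulas $\naww{A}\psi$, with $\psi$ in LTL, under perfect recall. If the common-knowledge classes of the policy have bounded size, model checking is 2-EXPTIME-complete and finite memory suffices. For every other policy it is undecidable, already for safety objectives and for reachability objectives.

When two members observe the plaintext and the ciphertext of a finite-state cipher, the problem is decidable exactly if the key changes of the cipher generate a finite group. It is thus decidable for the ECB, OFB and CTR modes of any block cipher, and undecidable for the CBC and CFB modes of the ideal block cipher on two or more bits. It also follows that no algorithm can tell on which side of the classification a given policy lies.
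\end{abstract}

\section{Introduction}

\subsection*{Private Messages to Colluding Agents.}

Colluding agents in a security protocol hold different secrets and talk over private channels. Whether they have a joint attack is a question about strategies under imperfect information, and such questions are undecidable in general~\cite{PR79,DT11}. The \emph{$A$-cast systems} of Belardinelli, Boureanu, Dima and Malvone~\cite{BBDM22} keep both the secrets and the private channels. They restrict the rest of the system instead: after the initial state, whatever an outsider shows to one member of the coalition $A$ must be shown to all.

This excludes many ordinary situations. A server may hand out a fresh nonce in mid-session. A message may reach one member before it is made public. Two accomplices may listen on the two sides of an encrypting relay, so that they hear the same stream up to a key chosen at the start. Each looks like a small departure from broadcast, and one would like to know which of them can be afforded.

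\vspace*{0.3cm}

In this paper, \emph{we determine, for every regular constraint on the private messages from outsiders to the coalition, whether it is decidable that the coalition can enforce a linear-time objective.}

\section{Context \& Contribution}

\textbf{Context on Coalition Broadcast.} The key lemma of~\cite{BBDM22} concerns the histories of an $A$-cast system that follow one joint strategy. If two of them have the same initial state and are related by the common knowledge of $A$, then no member distinguishes them. A common-knowledge class therefore contains boundedly many distributed-knowledge classes.

\textbf{Context on Decidability.} Other sufficient conditions for decidability include hierarchical information~\cite{PR79,PR90,BMB18}, broadcast~\cite{MW05,BLMR17} and recurring common knowledge of the state~\cite{BM17}. Exact criteria are known for fixed communication graphs with unconstrained inputs~\cite{FS05}, and for two processes exchanging their causal histories over a lossy link~\cite{B+26}. These criteria do not cover an arbitrary finite-state correlation between the inputs of the agents.

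\subsection*{Contribution}

\textbf{I. Policies.} A \emph{policy} $T$ is a regular language that lists the sequences of private messages which the outsiders may send. A \emph{$T$-cast system} is an $A$-cast system in which these messages are allowed as well. Initial knowledge, broadcast and communication inside $A$ remain unrestricted. The \emph{width} of $T$ is the supremum of the sizes of its common-knowledge classes.

\textbf{II. The Classification.} We consider formulas $\naww{A}\psi$ with $\psi$ in LTL, and deterministic strategies with perfect recall. For each fixed policy $T$, model checking on $T$-cast systems is decidable if and only if $T$ has finite width (Theorems~\ref{thm:dec} and~\ref{thm:undec}). So the boundedness exploited in~\cite{BBDM22} is also necessary.

The decidable half combines the key lemma of~\cite{BBDM22} with a known game construction. Our main contribution is the undecidable half. An undecidability proof usually designs the observations to suit the reduction. Here they are given, and we only know that some common-knowledge classes are large. These classes may have any shape and may fall apart at any time.

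\textbf{III. A Case Study.} For two accomplices around an encrypting relay, finite width means that a group attached to the cipher is finite (Theorem~\ref{thm:cipher}). This separates the usual modes of operation. Together with Gillibert's theorem on automaton groups~\cite{Gil18}, it also shows that our criterion cannot be replaced by an effective one.

\vspace*{0.3cm}

\textbf{Structure.} Sections~\ref{sec:atl} and~\ref{sec:vis} recall the logic and the systems. Section~\ref{sec:pol} introduces policies and treats finite width. Section~\ref{sec:inf} treats infinite width. Section~\ref{sec:case} contains the case study, and Section~\ref{sec:rel} discusses related work.

\section{Background on Alternating-time Temporal Logic}\label{sec:atl}

A \emph{concurrent game structure with imperfect information} $\M$~\cite{AHK02} has a finite set $Ag$ of agents, a finite set $S$ of states labelled with atoms, and a set $S_0\subseteq S$ of initial states. In state $s$, agent $a$ makes an observation $\obs_a(s)$, which determines her nonempty finite set of enabled actions. One enabled action for each agent determines the next state.

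A \emph{path} is a sequence $s_0s_1\ldots$ of successive states with $s_0\in S_0$, and a \emph{history} is a nonempty finite prefix of a path. The \emph{$a$-view} of a history $s_0\ldots s_n$ is $\obs_a(s_0)\ldots\obs_a(s_n)$.

We fix a nonempty coalition $A\subseteq Ag$. Its agents are \emph{members}, and the others are \emph{outsiders}. The \emph{joint observation} of a state and the \emph{joint view} of a history are the tuples of the members' observations and views.

\begin{definition}[Strategy]
A \emph{strategy} for $a$ maps each $a$-view to an action enabled at its last observation. It has \emph{finite memory} if a finite automaton reading the view computes it. A \emph{joint strategy} consists of one strategy for each member. It \emph{enforces} an LTL formula $\psi$ from $I\subseteq S_0$ if every path that starts in $I$ and is consistent with it satisfies $\psi$.
\end{definition}

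As in~\cite{BBDM22}, we use the subjective interpretation~\cite{JH04}.

\begin{definition}[Satisfaction]
We write $\M\models\naww{A}\psi$ if, for every $s_0\in S_0$, some joint strategy enforces $\psi$ from
$I(s_0)=\{s\in S_0\mid \obs_a(s)=\obs_a(s_0)\text{ for some }a\in A\}$.
\end{definition}

Our results also hold if one strategy must work from all of $S_0$. Indeed, the algorithm handles any set $I$, and in the lower bounds $I(s_0)=S_0$ for all $s_0$.

\section{Agents with Visibility-Control}\label{sec:vis}

We recall the systems of~\cite{BBDM19,BBDM22}. The atoms are partitioned into finite sets $V_c$, for $c\in Ag$, and agent $c$ \emph{owns} those in $V_c$. For each atom $v$ and agent $a$ there is a \emph{visibility atom} $vis(v,a)$.

\begin{definition}[\CGS]
A \emph{state} is a valuation of the atoms and visibility atoms in which $vis(v,c)$ holds for all $v\in V_c$. The observation $\obs_a(s)$ consists of the atoms $v$ for which $vis(v,a)$ holds in $s$, together with their values.

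A \CGS\ is given by a list $S_0$ of initial states and a list of \emph{commands} for each agent. A command of $c$ has a Boolean guard, over atoms and visibility atoms $vis(\cdot,c)$. It assigns truth values to some atoms $v\in V_c$ and to some visibility atoms $vis(v,a)$ with $v\in V_c$ and $a\neq c$. It is enabled if the atoms of its guard are visible to $c$ and the guard is true. In each step every agent executes an enabled command, and whatever is not assigned keeps its value.
\end{definition}

We assume that every agent has an enabled command in every reachable state. We use variables over finite domains as abbreviations for groups of atoms. With suitable guards, an agent can be made to run any finite automaton on the atoms that she sees.

Notice that the owner of $v$ does not observe $vis(v,b)$ for other agents $b$. Until she assigns it, she may not know whether $b$ sees $v$. This is used in Lemma~\ref{lem:sim}; see also Remark~\ref{rem:three}.

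\section{\CGS\ with Private-Message Policies}\label{sec:pol}

Fix a finite nonempty alphabet $\Gamma_a$ for each member $a$, and let $\Gamma=\prod_{a\in A}\Gamma_a$. For $x\in\Gamma^*$, let $x_a\in\Gamma_a^*$ be its projection.

\begin{definition}[Policy]
A \emph{policy} is a nonempty, regular, prefix-closed language $T\subseteq\Gamma^*$ in which every word has a proper extension. We regard $T$ as a tree, whose \emph{nodes} at \emph{level} $n$ are its words of length $n$. For nodes $x,y$, write $x\sim_a y$ if $x_a=y_a$. The classes of $\sim_a$ are the \emph{$a$-cells}, and the classes of the common-knowledge relation $(\bigcup_{a\in A}\sim_a)^*$ are the \emph{components}.

The \emph{uncertainty} of $T$ is the supremum of the sizes of its cells. The \emph{width} of $T$ is the supremum of the sizes of its components.
\end{definition}

The parents of the nodes of an $a$-cell lie in one $a$-cell. Hence the parents of the nodes of a component lie in one component.

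\begin{definition}[$T$-cast \CGS]\label{def:cast}
A \CGS\ is \emph{$T$-cast} if it comes with disjoint sets $Y_a$ ($a\in A$) of \emph{private atoms}, owned by outsiders, and a one-to-one coding of the letters of $\Gamma_a$ by valuations of $Y_a$, such that the following hold.
\begin{description}
\item[(Cmp)] Every command of an outsider $c$ assigns $vis(v,a)$ for all $v\in V_c$ and $a\in A$.
\item[($\dagger$)] If $v\in V_c$ is not private, the value assigned is the same for all $a\in A$.
\item[(Pri)] If $v\in V_c\cap Y_b$, the value assigned is true for $a=b$ and false for the other members.
\item[(Pol)] In every history $h=s_0\ldots s_n$, the private atoms of $s_1,\ldots,s_n$ encode a word $\priv(h)\in T$.
\end{description}
The problem $\mathrm{MC}(T)$ asks, given a $T$-cast \CGS\ $\M$ and an LTL formula $\psi$, whether $\M\models\naww{A}\psi$.
\end{definition}

\begin{remark}
Conditions (Cmp) and ($\dagger$) come from~\cite{BBDM22}. With singleton alphabets and no private atoms we obtain exactly the $A$-cast systems, and the width is $1$.

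Suppose that members receive different letters in at most $d$ rounds, and that each such round is flagged to all of them. Then the width is at most $|\Gamma|^d$. The same bound holds if every private message is repeated to everyone $d$ rounds later. By contrast, one private message at an arbitrary time, of which another member is not notified, gives infinite uncertainty.
\end{remark}

\begin{remark}
The theorem in the preprint~\cite{BBDM22} is also stated for nested formulas and for coalitions $B\subseteq A$. We neither use nor extend that part. Definition~\ref{def:cast} constrains only the agents outside $A$, so a proper subcoalition needs a policy of its own.
\end{remark}

The first step is the following extension of~\cite[Lemma~1]{BBDM22}. Call two joint views \emph{adjacent} if they contain the same $a$-view for some member $a$.

\begin{lemma}\label{lem:bound}
Let $T$ have finite width $w$, let $\M$ be $T$-cast, and let $F$ be a joint strategy. Every connected set of joint views of histories consistent with $F$ has at most $w\,|S_0|$ elements.
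\end{lemma}

\begin{proof}
Let $h=s_0\ldots s_n$. By (Cmp) and ($\dagger$), in each $s_i$ with $i\geq1$ all members see the same non-private atoms of the outsiders. Let $\pub(h)$ record these atoms and their values, for $1\le i\le n$. The $a$-view of $h$ determines $\pub(h)$ and $\priv(h)_a$. So, over a connected set of joint views, $\pub$ is constant and $\priv$ stays in one component of $T$.

It remains to show that, if $h$ is consistent with $F$, then $s_0$, $\pub(h)$ and $\priv(h)$ determine its joint view. Let $\loc(s)$ be the restriction of $s$ to the members' atoms and the visibility atoms of these. We show by induction on $i$ that $\loc(s_i)$ and the joint view of $s_0\ldots s_i$ are determined. This is clear for $i=0$. The joint view of $s_0\ldots s_i$ determines the members' commands through $F$. These and $\loc(s_i)$ determine $\loc(s_{i+1})$. Finally, $\loc(s_{i+1})$ and the $(i+1)$th entries of $\pub(h)$ and $\priv(h)$ determine the joint observation of $s_{i+1}$. \qed
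\end{proof}

\begin{theorem}\label{thm:dec}
If $T$ has finite width, then $\mathrm{MC}(T)$ is 2-EXPTIME-complete. Moreover, in a $T$-cast \CGS, an LTL formula that $A$ can enforce from a set of initial states can be enforced with finite memory.
\end{theorem}

\begin{proof}
Fix $\M$, $\psi$ and a nonempty $I\subseteq S_0$, and let $D=w\,|S_0|$, where $w$ is the width. We use a two-player game of perfect information in the style of~\cite{MW05,BKP11}.

\emph{The game.} A \emph{model} is a finite set with an equivalence $\approx_a$ for each member $a$, and with a nonempty set $K(i)\subseteq S$ for each element $i$. The elements of the initial model are the joint observations $o$ of the states in $I$. Here $K(o)$ consists of the states in $I$ with joint observation $o$, and $o\approx_a o'$ iff $o_a=o'_a$.

In each round the antagonist picks a connected component of the current model. This component, with its elements renumbered in a fixed order, is the current \emph{position}. The protagonist then picks, for each element $i$, a tuple $\sigma(i)$ of members' commands enabled in $K(i)$, such that $i\approx_a j$ implies $\sigma(i)_a=\sigma(j)_a$. Let $K(i,o)$ be the set of states with joint observation $o$ that can follow a state of $K(i)$ when the members play $\sigma(i)$. The next model consists of the pairs $(i,o)$ with $K(i,o)\neq\emptyset$, where $(i,o)\approx_a(j,o')$ iff $i\approx_a j$ and $o_a=o'_a$.

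A path $s_0s_1\ldots$ \emph{runs through} a play with moves $\sigma_0,\sigma_1,\ldots$ if the successive positions have elements $i_0,i_1,\ldots$ such that, for all $n$: $s_n\in K(i_n)$; the element $i_{n+1}$ stems from a pair $(i_n,o)$; and $s_{n+1}$ can follow $s_n$ under $\sigma_n(i_n)$. The protagonist wins if all paths that run through the play satisfy $\psi$.

\emph{Size of positions.} In a finite play, each element stands for a joint view, namely the sequence of joint observations that produced it. Distinct elements of a position stand for distinct joint views, and $\approx_a$ is equality of $a$-views. So the moves of the play define a partial joint strategy. Let $F$ be any joint strategy extending it. By induction on the length of the play:
\begin{itemize}
\item[($*$)] the last position is a connected component of the set of joint views of $F$-consistent histories from $I$, and $K(i)$ is the set of last states of those histories whose joint view is $i$.
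\end{itemize}
For the induction step, note that adjacent joint views have adjacent prefixes. So the one-step extensions of a component form a union of components. By ($*$) and Lemma~\ref{lem:bound}, every reachable position has at most $D$ elements.

\emph{Correctness.} If $F$ enforces $\psi$ from $I$, the protagonist plays at each element what $F$ prescribes for its joint view. Every path that runs through the play is then consistent with $F$, so she wins.

Conversely, fix a winning strategy for her. Two plays that follow it can first differ only in the choice of a component, and from then on their positions share no $a$-view. Hence the partial joint strategies of all these plays have a common extension $F$. By ($*$), every $F$-consistent path from $I$ runs through one of these plays, so it satisfies $\psi$.

\emph{Complexity and memory.} Both $|S|$ and $D$ are at most exponential in the input. So there are at most doubly exponentially many positions and moves. A nondeterministic B\"uchi automaton with $D\cdot|S|\cdot2^{O(|\psi|)}$ states recognises the lost plays, by guessing a path that runs through the play and violates $\psi$. Determinisation gives a parity game of doubly exponential size with exponentially many priorities. It can be solved in doubly exponential time, and its winner has a positional strategy~\cite{GTW02}. We do this for each set $I(s_0)$.

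To play the resulting strategy $F$, member $a$ stores the vertex of the parity game and the $\approx_a$-class that corresponds to her view. Her next observation determines her next class, and thus the component containing it. This needs finite memory.

For the lower bound we reduce from LTL realizability, which is 2-EXPTIME-hard~\cite{Ros92}. There is one initial state. An outsider broadcasts the inputs and a member sets the outputs, one bit per step, and the formula is slowed down accordingly. The other members are idle, and the private messages follow a fixed ultimately periodic branch of $T$. \qed
\end{proof}

\section{Policies of Infinite Width}\label{sec:inf}

We first assume finite uncertainty. We show that the coalition can then be made to label the tree $T$ according to local rules, and that local rules can run a Turing machine inside any sufficiently large component. Afterwards we reduce infinite uncertainty to this case.

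\subsection{Labelling a Policy}

In this subsection and the next, $T$ has finite uncertainty $k$.

\begin{definition}[Rule system]
A \emph{rule system} over $T$ consists of:
\begin{itemize}
\item a finite nonempty set $\Pi$ of \emph{public letters};
\item a finite set $\Lambda$ of \emph{labels}, some of them \emph{final}, with a non-final \emph{root label};
\item a set of \emph{vertical rules} $R\subseteq\Lambda\times\Pi\times\Gamma\times\Lambda$;
\item for each $a\in A$, a set of \emph{horizontal rules} $H_a\subseteq\Lambda^{\leq k}$, none of which contains both a final and a non-final label.
\end{itemize}
\end{definition}

A \emph{site} is a pair $(\pi,x)\in\Pi^*\times T$ with $|\pi|=|x|$. Its children are the sites $(\pi p,xg)$ with $p\in\Pi$ and $g\in\Gamma$. Cells and components of sites are those of $T$, with $\pi$ held fixed.

\begin{definition}[Solution]
A \emph{solution} is a partial labelling $\lambda$ of the sites such that:
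\begin{enumerate}
\item the root has the root label, and any other site is labelled iff its parent has a non-final label;
\item $(\lambda(\pi,x),p,g,\lambda(\pi p,xg))\in R$ whenever $(\pi p,xg)$ is labelled;
\item if an $a$-cell below the root contains a labelled site, then all its sites are labelled, and their labels, in the lexicographic order of the sites, form a tuple in $H_a$.
\end{enumerate}
A solution is \emph{finite} if it labels finitely many sites.
\end{definition}

\begin{lemma}\label{lem:label}
From a rule system over $T$ one can compute a $T$-cast \CGS\ $\M$, with one initial state and no communication between members, such that:
\begin{itemize}
\item $\M\models\naww{A}G\,\ok$ iff the rule system has a solution;
\item $\M\models\naww{A}F\,\done$ iff it has a finite solution.
\end{itemize}
\end{lemma}

\begin{proof}
There is one outsider, the \emph{referee}. In each step it broadcasts any public letter, and sends any tuple of private letters that keeps the private word in $T$. So after $n$ steps it has chosen a site $(\pi,x)$ of level $n$. Its other atoms, including $\ok$ and $\done$, are hidden from the members. Initially $\ok$ is true and $\done$ is false. In each step, each member \emph{announces} a tuple in $\Lambda^{\le k}$, by writing it to a variable that only she and the referee see.

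For each member $a$, the referee keeps track of the size of the $a$-cell of $x$ and of the lexicographic rank of $x$ in it. This takes finite memory. The referee stores the ordered list of the states that a deterministic automaton for $T$ reaches on the nodes of the cell, with the entry of $x$ marked. The list has at most $k$ entries. It can be updated because the $a$-cell of $xg$ is $\{yg'\in T\mid y\sim_a x,\ g'_a=g_a\}$.

For each $n\geq1$, the referee examines the announcements that the members make on seeing step $n$. They appear one step later, so it keeps its data for one more step. It checks that:
\begin{itemize}
\item the tuple of each member $a$ lies in $H_a$, and its length is the size of the $a$-cell of $x$;
\item the entry of that tuple at the rank of $x$ is the same label for all members;
\item this label and the previous one (the root label if $n=1$) obey the vertical rules.
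\end{itemize}
If a check fails, it sets $\ok$ to false. If all checks pass and the label is final, it sets $\done$ to true. In either case it makes no further checks, but it goes on sending letters.

This system has the following property.
\begin{itemize}
\item[(V)] Under any joint strategy, the referee can follow every branch of sites. When member $a$ makes her announcement for a site $(\pi,x)$ below the root, her view determines $(\pi,x_a)$ and is determined by it.
\end{itemize}
Indeed, the only other things she has seen are her own announcements, and these are functions of her earlier views.

Given a solution, let each member announce the labels of her cell, which she knows by (V). All checks pass. If the solution is finite, every path reaches $\done$.

Conversely, take a joint strategy that enforces one of the two objectives. No check ever fails, since a failure violates both. We define $\lambda$ level by level. Consider an $a$-cell in which some site has a parent with a non-final label. The parents of its sites lie in one cell, so they all have non-final labels. The referee therefore makes its checks at every site of the cell, and we give each site the label on which the members agree there. By (V), member $a$ announces the same tuple at all these sites. So this tuple, which lies in $H_a$, lists exactly their labels. The vertical rules hold by the third check. If the objective is $F\,\done$, every branch of sites meets a final label, and the solution is finite by K\"onig's lemma. \qed
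\end{proof}

\subsection{Computing inside a Large Component}

Let $Z$ be a deterministic Turing machine, started in a non-halting state at cell $0$ of a blank two-way tape. Encode configurations as usual over an alphabet $\Delta$ of tape symbols and state--symbol pairs. Let $\Box$ be the blank, let $\triangleright$ be the initial content of cell $0$, and let a single letter $\mathsf h$ stand for a cell scanned in the halting state. One step of $Z$ is given by a local rule $\delta:\Delta^3\to\Delta$. For finite or infinite words, define
\[
\nxt(d_1d_2\ldots)=e_1e_2\ldots,\qquad e_i=\delta(d_{i-2},d_{i-1},d_i),\qquad d_{-1}=d_0=\Box .
\]
This map preserves lengths and prefixes. Let $\iota={\triangleright}\Box\Box\ldots$\,. Then $\nxt^t(\iota)$ is the configuration after $t$ steps, read from cell $-t$ onwards. So $Z$ halts iff $\mathsf h$ occurs in $\nxt^t(\iota)$ for some $t\geq1$.

The construction has three phases. First a \emph{seed} moves down the tree. Then a wave spreads from the seed through the cells for $t$ levels, and each branch records, modulo $3$, how long the wave took to reach it. Finally a branch that waited $j$ levels writes $\nxt^j(\iota)$, one letter per level. Because the cells are bounded, the wave cannot cover a large component. So some branch has to write $\nxt^t(\iota)$.

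From now on $x,y,z$ also denote sites. A label contains a \emph{mode}, which is \emph{idle}, \emph{wave} or \emph{write}. It also contains a letter $\dir\in\Gamma$, a residue $\res\in\mathbb Z_3$, and bits $\seed$, $\hit$ and $\near_a$ for $a\in A$. In write mode it also \emph{carries} a letter of $\Delta$ and remembers the two previous ones. We let $\word(x)$ be the sequence of letters carried along the branch to $x$, including the letter of $x$. The rules are as follows.
\begin{description}
\item[(R1)] The root is idle. The mode of a child is that of its parent, or the next one in the order idle, wave, write. The mode is constant on cells.
\item[(R2)] The root is a seed. A child of $x$ is a seed iff $x$ is a seed and the last $\Gamma$-letter of the child is $\dir(x)$.
\item[(R3)] The root is hit and has residue $0$. We have $\near_a(x)=1$ iff some site in the $a$-cell of $x$ is hit. For each child $y$ of $x$,
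\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\hit(y)=\seed(y), & \res(y)=0, & \text{if $x$ is idle;}\\
\hit(y)=\max_a\near_a(x), & \res(y)=\res(x)+1-\hit(x), & \text{if $x$ is in wave mode;}\\
\hit(y)=\hit(x), & \res(y)=\res(x), & \text{if $x$ is in write mode.}
\end{array}
\]
\item[(R4)] If $x$ is a seed, then $\word(x)$ is a prefix of $\iota$.
\item[(R5)] Let $x,y$ be in write mode and in a common cell. If $\res(y)=\res(x)$, then $\word(y)$ and $\word(x)$ end with the same letter. If $\res(y)=\res(x)+1$, then $\word(y)$ and $\nxt(\word(x))$ end with the same letter.
\end{description}
All of these can be written as vertical and horizontal rules.

For $x$ in write mode, define its \emph{delay} $\tau(x)$ as the number of its ancestors that are in wave mode and are not hit. Rules (R1)--(R3) imply
\begin{equation}\label{eq:lip}
\res(x)=\tau(x)\bmod 3,\qquad\text{and}\qquad |\tau(x)-\tau(y)|\leq1\ \text{ if $x,y$ share a cell.}
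\end{equation}
To see the inequality, note that once the idle phase is over, the children of a hit site are hit. Also, the ancestors of $x$ and $y$ share a cell at every level. So if an ancestor of $x$ in wave mode is hit, then so is the ancestor of $y$ one level later.

\begin{lemma}\label{lem:wave}
In a solution obeying (R1)--(R5), let $C$ be a component in write mode that contains a seed $z$. Suppose that the branch to $z$, including $z$, has $t$ sites in wave mode and $m$ in write mode. Let $B=k\,|A|\,|\Gamma|$. Then at most $B^{t+m}$ sites of $C$ are hit. For every other site $x\in C$, $\word(x)$ is the prefix of length $m$ of $\nxt^t(\iota)$.
\end{lemma}

\begin{proof}
Let $C_i$ be the component of the ancestor of $z$ at level $i$. The mode is constant on $C_i$, and the parents of the sites of $C_{i+1}$ lie in $C_i$. Let $C_n$ be the first of these components in wave mode. Its only hit site is its unique seed. For $i\geq n$, the parent of a hit site of $C_{i+1}$ shares a cell with a hit site of $C_i$. So the number of hit sites grows by a factor of at most $B$ per level. This proves the first claim.

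Let $x,y\in C$ share a cell. Their ancestors in write mode share cells too, and have the same residues as $x$ and $y$. We apply (R5) at each of these levels. If $\tau(y)=\tau(x)$, we get $\word(y)=\word(x)$. If $\tau(y)=\tau(x)+1$, we get $\word(y)=\nxt(\word(x))$. By~(\ref{eq:lip}) these are the only cases, up to symmetry. Hence
\[
\nxt^{\,t-\tau(x)}(\word(x))
\]
is the same word for all $x\in C$. The seed has delay $0$, so by (R4) this word is the prefix of length $m$ of $\nxt^t(\iota)$. A site of $C$ that is not hit has delay $t$, which proves the second claim. \qed
\end{proof}

\begin{lemma}\label{lem:rules}
Let $T$ have finite uncertainty and infinite width. From $Z$ one can compute rule systems $\mathcal R_G$ and $\mathcal R_F$ over $T$ such that $\mathcal R_G$ has a solution iff $Z$ does not halt, and $\mathcal R_F$ has a finite solution iff $Z$ halts.
\end{lemma}

\begin{proof}
Since $\Gamma$ is finite, there is a letter $g_0$ such that arbitrarily large components contain a node beginning with $g_0$. It does not depend on $Z$. Both systems contain (R1)--(R5), and their root label has $\dir=g_0$. A \emph{witness} is a site in write mode that carries $\mathsf h$ and is not hit.

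A \emph{script} assigns to each level a mode and a letter $\dir$, in accordance with (R1) and the root label. It gives a \emph{canonical labelling} of $T$. In it, (R2) and (R3) determine the bits and residues, and the letters are chosen so that $\word(x)$ is a prefix of $\nxt^{\tau(x)}(\iota)$. Rule (R4) holds because seeds have delay $0$. Rule (R5) holds by~(\ref{eq:lip}), because $-1,0,1$ are distinct modulo $3$. The labels at a level depend only on the script up to that level.

If $Z$ halts, we define a \emph{halting script} as follows. Let $\mathsf h$ be the $m$th letter of $\nxt^t(\iota)$, with $t\geq1$. Choose a component $C$ of $T$ that has more than $B^{t+m}$ nodes and contains a node $z$ beginning with $g_0$. Its level $N$ exceeds $t+m$, because $|\Gamma|^N\geq|C|$. Among the levels $0,\ldots,N$, put the last $m$ in write mode, the $t$ before them in wave mode, and the rest in idle mode. Let the letters $\dir$ spell $z$, so that $z$ is a seed. By Lemma~\ref{lem:wave}, in any labelling that obeys the rules and follows this script up to level $N$, the component $C$ contains a witness.

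\emph{The system $\mathcal R_G$.} Let $\Pi=\{0,1\}\times\Gamma$, and let no label be final. Add two rules. First, if the last public letter of a site is $(e,g)$, then its letter $\dir$ is $g$, and its mode advances iff $e=1$ and its parent is not in write mode. Thus the public word dictates the script. Second, no site is a witness.

If $Z$ does not halt, the canonical labellings never carry $\mathsf h$, and together they form a solution. If $Z$ halts, a public word that dictates the halting script forces a witness, so there is no solution.

\emph{The system $\mathcal R_F$.} Let $\Pi$ be a singleton. Labels in write mode get an extra bit, constant on cells, which says whether they are final. All labels record the state of a deterministic automaton for $T$, and a number $f_a\in\{-1,0,1\}$ for each $a\in A$, with $f_a=0$ at the root. Let $f(x)=\sum_a f_a(x)$. Add the following rules.
\begin{description}
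\item[(R6)] If $x$ is a non-final seed, then $x\cdot\dir(x)\in T$.
\item[(R7)] On each $a$-cell, $f_a$ sums to $0$. If $x$ is not a witness, then $f(x)\geq0$. If $x$ is a final seed, then $f(x)\geq1$.
\end{description}

In a finite solution, (R6) ensures that the branch of seeds ends in a final seed. Its component is a disjoint union of $a$-cells for each $a$, so $f$ sums to $0$ on it. By (R7) it contains a witness. By Lemma~\ref{lem:wave}, $\mathsf h$ occurs in some $\nxt^t(\iota)$, so $Z$ halts.

Conversely, suppose that $Z$ halts. Take the canonical labelling for the halting script, and make all labels at level $N$ final. Choose a simple path in $C$ from $z$ to a witness. For each of its steps $x\sim_a y$, add $1$ to $f_a(x)$ and $-1$ to $f_a(y)$, starting from $f_a=0$ everywhere. This is a finite solution. \qed
\end{proof}

\subsection{Infinite Uncertainty}

We use one fixed policy $J$ for two members $a,b$. For $i\in\{1,2,\ldots,\infty\}$ and $r\in\{0,1\}$, let $i_r$ be the least $j\geq i$ with $j\equiv r\pmod 2$, where $\infty_r=\infty$. Write $[\,\cdot\,]$ for the truth value of a condition. Let $\xi(r,i)$ be the infinite word whose $j$th letter gives
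\[
[j\geq i]\ \text{ to } a\qquad\text{and}\qquad (r,[j\geq i_r])\ \text{ to } b .
\]
The finite prefixes of these words form the policy $J$.

Its uncertainty is $2$: a node in an $a$-cell is determined by $r$, and a node in a $b$-cell by a choice between at most two consecutive values of $i$. Its width is infinite. Indeed, $a$ confuses $\xi(0,i)$ with $\xi(1,i)$, and $b$ confuses $\xi(r,i)$ with $\xi(r,i+1)$ when $i\not\equiv r\pmod 2$. So the $2n$ nodes of level $n$ with $i\leq n$ are connected.

\begin{lemma}\label{lem:sim}
Let $T$ have infinite uncertainty. From a rule system over $J$ one can compute a $T$-cast \CGS\ $\M$ for which the two equivalences of Lemma~\ref{lem:label} hold.
\end{lemma}

\begin{proof}
Let $b$ be a member whose cells are unbounded. We first find words $u,\alpha,\beta,\gamma\in\Gamma^*$ with
\begin{equation}\label{eq:pump}
u\alpha^*\beta\gamma^*\subseteq T,\qquad \alpha_b=\beta_b=\gamma_b,\qquad \alpha\neq\beta .
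\end{equation}
We use a theorem of Weber and Seidl~\cite{WS91}. If the number of accepting runs of a finite automaton on a single word is unbounded, then there are distinct states $p,q$, each lying on an accepting run, and a word that labels paths from $p$ to $p$, from $p$ to $q$, and from $q$ to $q$.

Take a deterministic automaton for $T$ whose states remember the last letter read, and replace each transition label $g$ by $g_b$. The accepting runs on a word now correspond one-to-one to the nodes of a $b$-cell, so the theorem applies. Let $\alpha,\beta,\gamma$ be the original labels of the three paths, and let $u$ lead to $p$. Since $p\neq q$, determinism gives $\alpha\neq\beta$. This proves~(\ref{eq:pump}). Choose a member $a$ with $\alpha_a\neq\beta_a$. Then $a\neq b$.

We now let $a$ and $b$ play the system of Lemma~\ref{lem:label} for $J$, with one \emph{block} of $2|\alpha|$ steps for each of its steps. The other members own no atoms and do nothing. Member $a$ owns two additional atoms $v_0,v_1$, both initially false. There are two initial states, one for each $r\in\{0,1\}$. In state $r$, member $b$ sees $v_r$ but not $v_{1-r}$, and the referee has a hidden copy of $r$. These visibilities never change. Member $a$ does not distinguish the two states, so one joint strategy has to work from both.

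The referee sends $u$ privately, followed by blocks $1,2,\ldots$\,. It chooses $i\leq\infty$ as it goes, and block $j$ is
\[
\alpha\alpha\ \text{ if } j<i,\qquad \beta\gamma\ \text{ if } j=i,\qquad \gamma\gamma\ \text{ if } j>i .
\]
By~(\ref{eq:pump}) the private word stays in $T$. With the last letter of each block, the referee broadcasts a public letter of its choice.

After the first half of block $j$, member $a$ knows $[j\geq i]$, because $\alpha_a\neq\beta_a$. Her guards make her run a hidden finite automaton, and force her next command to set $v_0:=[j\geq i_0]$ and $v_1:=[j\geq i_1]$. She cannot change these atoms at any other time. So $b$ sees $[j\geq i_r]$ by the end of the block. At the end of the block both members announce tuples. The referee checks them as in Lemma~\ref{lem:label}, for the prefix of length $j$ of $\xi(r,i)$.

Fix a joint strategy, and consider the end of block $j$. Apart from the public word and from atoms that are functions of her earlier views, $a$ has seen exactly the information $[1\geq i],\ldots,[j\geq i]$. The private letters of $b$ do not depend on $i$. So, in the same sense, he has seen exactly $r$ and $[1\geq i_r],\ldots,[j\geq i_r]$. This is property (V) for $J$, and the rest of the proof of Lemma~\ref{lem:label} applies unchanged. \qed
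\end{proof}

\begin{remark}\label{rem:three}
With three or more members, the visibility of the members' atoms can be made the same in all reachable states. Take a third member $a'$. If $\alpha_{a'}=\beta_{a'}=\gamma_{a'}$, let $a$ show $v_0$ to $b$ and $v_1$ to $a'$. The three members then observe $[j\geq i]$, $[j\geq i_0]$ and $[j\geq i_1]$. This is again a policy of uncertainty $2$ and infinite width, and we use it in place of $J$. Otherwise, $a'$ can tell $\alpha\alpha$ from $\beta\gamma$. In that case give $r$ to $a$ in the initial state, make her show $r$ and $[j\geq i_r]$ to $b$, and let $a'$ make the announcements in her place.
\end{remark}

\begin{theorem}\label{thm:undec}
Let $T$ be any policy of infinite width. On $T$-cast \CGS:
\begin{enumerate}
\item model checking $\naww{A}G\,p$ is $\Pi^0_1$-complete;
\item model checking $\naww{A}F\,p$ is $\Sigma^0_1$-complete;
\item in some system, $A$ can enforce $G\,p$ from $S_0$, but not with finite memory.
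\end{enumerate}
If $T$ has finite uncertainty, all this holds already for systems with one initial state and no communication between members.
\end{theorem}

\begin{proof}
If $T$ has finite uncertainty, hardness follows from Lemmas~\ref{lem:rules} and~\ref{lem:label}. Otherwise it follows from Lemma~\ref{lem:rules}, applied to $J$, and Lemma~\ref{lem:sim}.

For membership, note that there are finitely many joint strategies up to any finite horizon. By K\"onig's lemma, $G\,p$ can be enforced iff it can be enforced up to every horizon, and $F\,p$ can be enforced iff it can be enforced within some horizon.

Finally, finite-memory joint strategies can be enumerated and checked. If they sufficed for all the systems built from $\mathcal R_G$, the non-halting machines would be recursively enumerable. \qed
\end{proof}

\begin{corollary}\label{cor:main}
For every policy $T$, the following are equivalent: $T$ has finite width; $\mathrm{MC}(T)$ is decidable; finite memory suffices for all objectives $G\,p$ in all $T$-cast \CGS.
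\end{corollary}

\section{Policies in Modelling Security Problems}\label{sec:case}

We apply the classification to a system whose only departure from broadcast is a key fixed at the start.

\paragraph{\textbf{An Encrypting Relay.}}
A \emph{cipher} is a finite nonempty family $E=(E_\kappa)_{\kappa\in\mathcal K}$ of permutations of $\Sigma^*$, each computed by a letter-to-letter Mealy machine. A relay picks a key $\kappa$ and encrypts a stream of unbounded length. Accomplice $a$ sees what enters the relay, and accomplice $b$ sees what leaves it. For $A=\{a,b\}$ this is the policy
\[
T_E=\{(x,E_\kappa(x))\mid x\in\Sigma^*,\ \kappa\in\mathcal K\}.
\]
Its uncertainty is at most $|\mathcal K|$. Given the key, each member could compute everything that the other receives. Let $\mathcal G(E)$ be the group generated by the \emph{key changes} $E_{\kappa'}^{-1}E_\kappa$, for $\kappa,\kappa'\in\mathcal K$.

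\begin{theorem}\label{thm:cipher}
$\mathrm{MC}(T_E)$ is decidable iff $\mathcal G(E)$ is finite. If the group is infinite, undecidability holds for safety and for reachability, even when $a$ and $b$ cannot communicate.
\end{theorem}

\begin{proof}
Write $\mathcal G=\mathcal G(E)$. The nodes $(x,E_\kappa(x))$ and $(y,E_{\kappa'}(y))$ share an $a$-cell iff $y=x$. They share a $b$-cell iff $y=E_{\kappa'}^{-1}E_\kappa(x)$. So a component consists of all the nodes whose plaintext lies in one orbit $\mathcal Gx$. Its size is between $|\mathcal Gx|$ and $|\mathcal K|\,|\mathcal Gx|$. Hence the width is finite iff the orbits have bounded size.

This is the case if $\mathcal G$ is finite. Conversely, suppose that all orbits have at most $d$ elements. The action on each orbit gives a homomorphism from $\mathcal G$ to the symmetric group on $d$ points. Since $\mathcal G$ is finitely generated, there are finitely many such homomorphisms. Their kernels have finite index and trivial intersection, so $\mathcal G$ is finite. Now apply Theorems~\ref{thm:dec} and~\ref{thm:undec}. \qed
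\end{proof}

The theorem needs no element of infinite order. For example, it applies to the identity together with the generators of Grigorchuk's infinite torsion group~\cite{Gri80}.

\paragraph{\textbf{Modes of Operation.}}
Let $\Sigma=\{0,1\}^\ell$ with $\ell\geq1$. A \emph{block cipher} is a finite family $(P_\kappa)$ of permutations of $\Sigma$. It is \emph{ideal} if it contains all of them. With the initial block $y_0=0$, the usual modes encrypt $x_1x_2\ldots$ to $y_1y_2\ldots$ as follows:
\[
\begin{array}{l@{\quad}l@{\qquad\quad}l@{\quad}l}
\text{ECB:} & y_i=P_\kappa(x_i) & \text{CBC:} & y_i=P_\kappa(x_i\oplus y_{i-1})\\
\text{OFB:} & y_i=x_i\oplus P_\kappa^{\,i}(0) & \text{CFB:} & y_i=x_i\oplus P_\kappa(y_{i-1})\\
\text{CTR:} & y_i=x_i\oplus P_\kappa(i\bmod 2^\ell) & &
\end{array}
\]
A relay has a \emph{null option} if it may also choose, at the start, not to encrypt. This adds the identity to the family $E$.

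\begin{corollary}
For ECB, OFB and CTR, $\mathrm{MC}(T_E)$ is decidable over every block cipher, with or without a null option. For CBC and CFB, it is undecidable over the ideal block cipher with $\ell\geq2$. With a null option, it is undecidable for CBC and CFB over every block cipher.
\end{corollary}

\begin{proof}
For ECB, the group embeds in the symmetric group of $\Sigma$. For OFB and CTR, each generator adds a fixed sequence to the stream. These are finitely many commuting maps of order at most two, so the group is finite.

For CBC and CFB over the ideal cipher, identify $\Sigma$ with the field of $2^\ell$ elements, and words with truncated power series in $X$. For $\mu\neq0$, take the key whose permutation is multiplication by $\mu$. Encryption then multiplies the series by $\mu/(1+\mu X)$ in CBC, and by $1/(1+\mu X)$ in CFB. As $\ell\geq2$, there are distinct nonzero $\mu,\nu$. The key change between them multiplies by a nonzero constant times $(1+\nu X)/(1+\mu X)$. No positive power of this rational function is $1$, so the group is infinite.

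With a null option, the group contains the decryption map $Q=E_\kappa^{-1}$. In both modes $Q(y)_i=\varphi(y_{i-1},y_i)$, where $\varphi$ is injective in its first argument. Take long words $y,y'$ that differ only at position $1$. By induction on $j$, the last position at which $Q^j(y)$ and $Q^j(y')$ differ is $j+1$. So $Q$ has infinite order. \qed
\end{proof}

These statements concern exact verification over unbounded streams. They say nothing about the cryptographic strength of the modes.

\paragraph{\textbf{Recognising the Decidable Policies.}}
Gillibert~\cite[Theorem~1.1]{Gil18} proved that it is undecidable whether a given element of a group generated by an invertible Mealy machine has finite order; see also~\cite{BaM20}. From such an element $g$ one can compute a Mealy machine for $g$. The cipher $E=(\mathrm{id},g)$ has $\mathcal G(E)=\langle g\rangle$. Theorem~\ref{thm:cipher} therefore gives the following.

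\begin{corollary}\label{cor:meta}
No algorithm decides, given an automaton for a policy $T$, whether $\mathrm{MC}(T)$ is decidable. This holds already for two members and policies of uncertainty at most $2$.
\end{corollary}

\section{Related Work and Conclusions}\label{sec:rel}

\textbf{Coalition broadcast} and the systems used here are due to Belardinelli et al.~\cite{BBDM19,BBDM22}. Lemma~\ref{lem:bound} adapts their key lemma, which in turn extends one of van der Meyden and Wilke~\cite{MW05}. For formulas $\naww{A}\psi$, our results give all the regular policies to which their decidability theorem extends.

The \textbf{tracking of epistemic models} in Theorem~\ref{thm:dec} follows Berwanger, Kaiser and Puchala~\cite{BKP11}. That bounded knowledge leads to decidability was known, also for unobservable objectives~\cite{BMR16,BM17}. Unlike the construction in~\cite{BBDM22}, the game stores the relations $\approx_a$ explicitly, since what a member has learnt can depend on the middle of a history.

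\textbf{Undecidability proofs} that pass machine configurations along chains of indistinguishable histories go back to Peterson and Reif~\cite{PR79} and to Pnueli and Rosner~\cite{PR90}. The connection with common knowledge is explicit in the consensus games of Berwanger and van den Bogaard~\cite{BvdB15}. Rule (R5) is of this kind, and storing distances modulo $3$ is folklore. What is new in Section~\ref{sec:inf} is that the reduction works for every given policy of infinite width. Tiling problems on graphs that arise from automaton groups are studied in~\cite{Bar22}.

Among the known \textbf{classifications}, that of Finkbeiner and Schewe~\cite{FS05} fixes the entire communication graph. We fix only the private messages of the outsiders, and the channels inside the coalition are part of the input. This is why a hierarchical policy of infinite width is undecidable here: those channels can destroy the hierarchy. The closest result in spirit is that of Bollig et al.~\cite{B+26}. They classify $\omega$-regular message adversaries for two processes that exchange full histories, with at least one message delivered per round. Their reduction stores counters along a path of indistinguishable executions, also using positions modulo $3$. It relies on that path being trisected in every round, whereas our components have no prescribed shape. The models are different, and our theorem does not subsume either classification. While information forks can be detected in polynomial time~\cite{FS05}, no effective test exists for policies, by Corollary~\ref{cor:meta}.

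As \textbf{future work}, two questions remain. One is to classify policies for formulas with nested coalition operators. The other concerns exactly two members who always know which of their atoms the partner sees. For such systems our proofs settle the policies of finite uncertainty, but not the others.

\end{document}
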